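\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dn}[1]{\|#1\|_\star}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Parameter-Free Online Convex Optimization\\with Arbitrary Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unconstrained online convex optimization in which the losses are adversarial and the learner sees one subgradient per round through additive noise. Existing $\sqrt T$ regret bounds need the noise to have finite variance. With a $p$-th moment they degrade to $T^{1/p}$, and without a mean they give nothing. We show that the tails cost only a logarithm when the noise is i.i.d.\ and symmetric. A single algorithm, told nothing about the noise or the comparator $u$, has expected regret $\tilde O(\|u\|(G+\sigma)\sqrt T)$, where $G$ bounds the true subgradients and $\sigma$ is a \emph{quantile} of the norm of the noise. No moment or density is assumed. The result holds, with no additional dependence on the dimension, in every normed space where $\sqrt T$ regret is possible without noise. The algorithm cancels the tail of the noise by adding differences of earlier observations to the current one. In Euclidean spaces its regret is optimal up to a factor $\ln\ln T$, and for a known noise law we determine the exact worst-case price of the noise, a factor $\ln T/\ln\ln T$. If the symmetric noise law may change between rounds, the minimax regret is instead $T^{2/(2+p)}$.
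\end{abstract}

\section{Introduction}

In unconstrained online convex optimization (OCO), a learner plays points $w_t$ of a normed space, an adversary picks convex losses $\ell_t$, and performance is measured by
\[
\Regret_T(u)=\sum_{t=1}^T\ell_t(w_t)-\sum_{t=1}^T\ell_t(u).
\]
Given exact subgradients of norm at most $G$, \emph{parameter-free} algorithms keep the regret at the origin below a chosen constant $\tau$ and guarantee $\tau+\tilde O(G\|u\|\sqrt T)$ for all $u$ at once \citep{MO14}. Without a bound on the subgradients this is impossible \citep{CB17}. \citet{JO19} showed that unbounded feedback is tolerable when it comes from noise. Their algorithm, BANCO, retains the $\sqrt T$ rate under sub-exponential noise with known parameters. They asked what can be done when the data come through an unknown noisy channel, and when the noise has heavy tails.

The answers given so far tie the regret to the moments of the noise. \citet{vdH19} handles unknown symmetric noise, with a bound that is finite only if the variance is. For zero-mean noise with a $p$-th moment, $1<p\le2$, \citet{ZC22} obtain $\tilde O(\|u\|T^{1/p})$. On bounded domains, \citet{Liu25} and \citet{Agg26} reach $T^{1/p}$ without knowing $p$. This rate is optimal under a moment condition alone, and it becomes trivial as $p\to1$.

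For a \emph{fixed} objective, symmetry of the noise is known to remove the dependence on $p$ \citep{PGKG24,ABJK25}. Those methods take a median of repeated queries, or use the fact that a clipped gradient is still a descent direction on average. Neither argument applies against an adversary. Each subgradient is seen only once, and subgradients from different rounds must be added with the correct weights. This leaves a basic question: can an online learner behind an unknown heavy-tailed channel do nearly as well as one that has no noise?

We show that it can. Let the noise be i.i.d.\ from \emph{any} symmetric law, and let $\sigma$ be the 99th percentile of its norm. Our algorithm knows only $G$ and $\tau$, and it guarantees
\begin{equation}\label{eq:intro}
\E\Regret_T(u)\le\tau+C\|u\|(G+\sigma)\sqrt T\,\ln T\left(\kappa_T+\sqrt{\ln\Big(T+\frac{T(G+\sigma)\|u\|}{\tau}\Big)}\right).
\end{equation}
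Here $C$ is an absolute constant, and $\kappa_T\sqrt T$ is the noise-free regret bound on the unit ball of the space. In Euclidean spaces $\kappa_T\le1$. The result covers Cauchy noise, all symmetric stable laws, and laws with no moment of any order. It also covers every asymmetric law that the learner can sample from.

The main tool is a denoiser that works in every normed space (Section~\ref{sec:denoise}). It turns one noisy subgradient into an estimate with norm $O((G+\sigma)n)$ and bias $O(Ge^{-n/12})$. It needs no clean samples of the noise, and uses earlier observations in which the noise is mixed with unknown adversarial signals. Section~\ref{sec:oco} combines it with BANCO.

Section~\ref{sec:lb} shows that the factor $\ln T$ in \eqref{eq:intro} cannot be reduced below $\ln T/\ln\ln T$, and that both assumptions on the noise are needed. For the Euclidean unit ball, the minimax rates are as follows.
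\begin{center}
\begin{tabular}{lll}
\toprule
Noise & Regret & Source\\
\midrule
zero mean, $p$-th moment, $1<p\le2$ & $\Theta(T^{1/p})$ & earlier work\\
symmetric, changing law, $p$-th moment, $0<p\le2$ & $\Theta(T^{2/(2+p)})$ & Theorem~\ref{thm:vary}\\
i.i.d.\ symmetric, unknown law, no moments & $O(\sqrt T\ln T)$ & Theorem~\ref{thm:main}\\
i.i.d., any known law, no moments & $\Theta\big(\sqrt T\frac{\ln T}{\ln\ln T}\big)$ & Theorems~\ref{thm:lb}, \ref{thm:known}\\
\bottomrule
\end{tabular}
\end{center}
Section~\ref{sec:apps} gives applications to stochastic optimization and to concentration, and Section~\ref{sec:conc} lists open problems.

\section{Problem Definition and Preliminaries}

\paragraph{Notation.}
Let $V$ be a finite-dimensional normed space, with dual $V^\star$ and dual norm $\dn\cdot$. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on $V$ or its dimension. A product of finite signed measures on $V^\star$ means their convolution. This product is commutative, and the total variation norm satisfies $\tv{\mu\mu'}\le\tv\mu\tv{\mu'}$. A measure is \emph{symmetric} if it is invariant under $z\mapsto-z$. All balls are closed and centered at the origin.

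\paragraph{OCO through a noisy channel.}
In round $t$ the learner plays $w_t\in V$. The adversary picks a convex loss $\ell_t$ and a negative subgradient $g_t\in-\partial\ell_t(w_t)$ with $\dn{g_t}\le G$. The learner observes only
\[
\hat g_t=g_t+\xi_t,
\]
where $\xi_1,\xi_2,\dots$ are i.i.d.\ from a symmetric law $\nu$. The adversary is adaptive in the usual sense: it knows $\nu$ and the algorithm, and its choices may depend on $w_1,\dots,w_t$ and on its own randomness. It does not observe the noise directly. We let $\sigma$ be any number such that
\begin{equation}\label{eq:sigma}
\PP(\dn{\xi_t}>\sigma)\le0.01 .
\end{equation}
The learner knows $G>0$, but not $\nu$, $\sigma$ or $T$.

If $\nu$ is asymmetric but can be sampled, the learner may subtract an independent sample $\xi_t'$ from each observation. Our upper bounds then apply to the symmetric noise $\xi_t-\xi_t'$.

\paragraph{A noise-free strategy.}
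The geometry of $V$ enters only through a strategy for the noise-free game on the unit ball. For each horizon $m$ we are given measurable maps $Y_1,\dots,Y_m$ from $V^\star$ to the unit ball of $V$. We let $\kappa_T$ be a number such that, for all $l\le m\le T$ and all $z_1,\dots,z_l$ in the dual unit ball,
\begin{equation}\label{eq:free}
\Big\|\sum_{i=1}^lz_i\Big\|_\star\le\kappa_T\sqrt m+\sum_{i=1}^l\ip{z_i}{Y_i(z_1+\dots+z_{i-1})}.
\end{equation}
This says that a strategy depending only on the round and the running sum has regret at most $\kappa_T\sqrt m$. By backward induction there is a minimax strategy of this form, so nothing is lost by requiring it. If $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex, then follow-the-regularized-leader,
\[
Y_i(\theta)=\arg\max_{\|y\|\le1}\ \ip\theta y-\tfrac12\sqrt{m/\lambda}\,\|y\|^2,
\]
gives $\kappa_T=1/\sqrt\lambda$. These are the uniformly convex spaces treated by \citet{JO19}.

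\section{Why the Usual Remedies Fall Short}

\paragraph{Clipping.}
Clipping at level $L$ is the map $\psi(x)=x/\max(1,\dn x/L)$. It is odd, and it is $2$-Lipschitz in every norm. Hence every symmetric signed measure $\mu$ satisfies
\begin{equation}\label{eq:odd}
\Big\|\int\psi(g+z)\,d\mu(z)\Big\|_\star=\Big\|\int\big(\psi(g+z)-\psi(z)\big)\,d\mu(z)\Big\|_\star\le2\dn g\tv\mu .
\end{equation}
The benefit of symmetry for clipping was noted by \citet{CWH20}. However, the bias of $\psi(\hat g_t)$ can still be of order $G\,\PP(\dn{\xi_t}>L)$. For $\sqrt T$ regret the bias must be about $T^{-1/2}$. With polynomial tails this forces $L$ to be polynomial in $T$, and under \eqref{eq:sigma} alone no choice of $L$ suffices.

\paragraph{Medians.}
A median over several rounds estimates the wrong quantity. If there is no noise and $g_t$ cycles through $\frac13,\frac13,-1$, then the median is positive and the mean is negative.

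\paragraph{Estimating the noise law.}
The law $\nu$ is not identifiable. Random signs observed without noise look exactly like zeros observed with random-sign noise. So we must remove the effect of $\nu$ without learning it.

\section{Cancelling the Tail of Unknown Noise}\label{sec:denoise}

Split $\nu=\nu_0+\nu_1$ into a part on a ball and a tail of small mass. The identity
\[
\nu\sum_{k<n}(-\nu_1)^k\nu_0^{n-1-k}=\nu_0^n-(-\nu_1)^n
\]
shows that adding \emph{more} noise, with signed weights, leaves a total noise that is bounded up to an exponentially small remainder. After that, clipping is harmless.

The learner cannot sample from $\nu$. It can subtract two earlier observations, and the difference has law $Q\nu^2$, where $Q$ is the unknown law of a difference of subgradients. We therefore need an inverse square root, and we use the coefficients
\[
a_k=\binom{2k}k4^{-k}\le1\qquad\text{of the series}\qquad(1-x)^{-1/2}=\sum_{k\ge0}a_kx^k .
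\]
Two ideas from the measurement-error literature lie behind this step. \citet{CS94} add noise and extrapolate backwards. \citet{DH16} use the fact that dividing a characteristic function by its modulus eliminates symmetric noise.

Fix an integer $n\ge1$ and a radius $r\ge2G$, and clip at $L=(n+1)r$. Call $r$ \emph{valid} if $\PP(\dn\xi>r/2-G)\le0.02$ for $\xi\sim\nu$.

\begin{lemma}[Tail cancellation]\label{lem:cancel}
Let $r$ be valid, and let $Q$ be a symmetric probability measure on the ball of radius $2G$. Let $Z$ have law $P=Q\nu^2$, let $R$ be the law of $Z\mathbf 1\{\dn Z\le r\}$, and set
\[
M=\sum_{k=0}^na_k(R-P)^kR^{n-k}.
\]
Then $\PP(\dn Z>r)\le0.04$. Moreover, there is a symmetric signed measure $\mu$ on the ball of radius $L-G$ with $\tv{\nu M-\mu}\le4^{-n}$.
\end{lemma}

\begin{proof}
Consider the following polynomial in $x$, whose coefficients are measures:
\[
F(x)=x\sum_{k=0}^na_kD^kR^{n-k},\qquad D=R-Qx^2 .
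\]
It is a homogeneous version of a classical approximation to the sign function \citep{BB71}. We have $xD'=2(D-R)$ and $2ka_k=(2k-1)a_{k-1}$, so the derivative telescopes:
\[
F'(x)=\sum_{k=0}^n(2k+1)a_kD^kR^{n-k}-\sum_{k=1}^n2ka_kD^{k-1}R^{n-k+1}=(2n+1)a_nD^n .
\]

Let $\nu_0$ be the restriction of $\nu$ to the ball of radius $r/2-G$, and let $\nu_1=\nu-\nu_0$. The measure $Q\nu_0^2$ has mass at least $0.96$, lives on the ball of radius $r$, and is dominated by $P$. This proves the first claim, and shows that $Q\nu_0^2\le R$.

For $\theta\in[0,1]$, both $R$ and $Q(\nu_0+\theta\nu_1)^2$ dominate $Q\nu_0^2$ and have mass at most one. Their distance in $\tv\cdot$ is therefore at most $0.08$, and
\[
\tv{F(\nu)-F(\nu_0)}=\Big\|\int_0^1\nu_1F'(\nu_0+\theta\nu_1)\,d\theta\Big\|_{\mathrm{TV}}\le0.02\,(2n+1)\,0.08^n\le4^{-n}.
\]
Finally, $F(\nu)=\nu M$, and $\mu=F(\nu_0)$ is symmetric and lives on the ball of radius $r/2-G+nr\le L-G$.
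\end{proof}

The measure $M$ involves only the observable law $P$. The unknown $Q$ survives only inside $\mu$, where it does no harm. Algorithm~\ref{alg:denoise} is a bounded Monte Carlo estimate of $\int\psi(x+z)\,dM(z)$. It samples one term of a series at random, a device used in online learning by \citet{CSS11}.

\begin{algorithm}[t]
\caption{The denoiser $\mathsf D(x;Z)$}\label{alg:denoise}
\begin{algorithmic}
\STATE \textbf{Require:} observation $x$, vectors $Z=(Z_1,\dots,Z_n)$, radius $r$
\STATE Let $J=\{i:\dn{Z_i}>r\}$ and $j=|J|$. Draw $k\in\{0,1,2,\dots\}$ with probability $2^{-k-1}$.
\STATE If $j>n/4$ or $k>j$, return $0$.
\STATE Draw a uniform $k$-subset $A\subseteq J$, a uniform subset $B\subseteq A$, and uniform signs $\epsilon_1,\dots,\epsilon_n$.
\STATE Return $\displaystyle 2\cdot4^ka_k\binom jk\binom nk^{-1}(-1)^{|B|}\ \psi\Big(x+\sum_{i\notin J}\epsilon_iZ_i+\sum_{i\in B}\epsilon_iZ_i\Big)$.
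\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:denoise}
Let $\dn g\le G$. For fixed $Z$, let $f_Z(g)$ be the mean of $\mathsf D(g+\xi;Z)$ over $\xi\sim\nu$ and the random choices of Algorithm~\ref{alg:denoise}.
\begin{enumerate}
\item[(i)] For all $x$ and $Z$, we have $\dn{\mathsf D(x;Z)}\le2L$ and $\dn{f_Z(g)}\le4G$.
\item[(ii)] If $r$ is valid and $Z_1,\dots,Z_n$ are i.i.d.\ from $Q\nu^2$, with $Q$ as in Lemma~\ref{lem:cancel}, then
\[
\dn{\E f_Z(g)-g}\le7Ge^{-n/12}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\binom jk/\binom nk\le(j/n)^k$, the scalar in front of $\psi$ has absolute value at most $2$. This gives the first bound.

Put $e_i=\frac12(\delta_{Z_i}+\delta_{-Z_i})$. Let $\bar e_i=\delta_0$ for $i\in J$ and $\bar e_i=e_i$ otherwise, and define the symmetric signed measure
\[
M_Z=\sum_{k=0}^na_k\binom nk^{-1}\sum_{A\subseteq\{1,\dots,n\},\,|A|=k}\ \prod_{i\in A}(\bar e_i-e_i)\prod_{i\notin A}\bar e_i .
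\]
Only sets $A\subseteq J$ contribute. Expanding $\prod_{i\in A}(\delta_0-e_i)$ as a sum over $B\subseteq A$ gives
\[
f_Z(g)=\mathbf 1\{j\le n/4\}\int\psi(g+z)\,d(\nu M_Z)(z).
\]
Also $\tv{M_Z}\le\sum_{k\le j}(2j/n)^k$. This is at most $2$ when $j\le n/4$, and at most $2^{j+1}$ always. Now \eqref{eq:odd} completes (i).

For (ii), we have $\E e_i=P$ and $\E\bar e_i=R$, so $\E M_Z=M$ by independence. The count $j$ is binomial with success probability at most $0.04$. By \eqref{eq:odd}, dropping the indicator changes $\E f_Z(g)$ by at most
\[
4G\,\E\big[2^j\mathbf 1\{j>n/4\}\big]\le4G\,3^{-n/4}\,\E6^j\le4G\,(1.2\cdot3^{-1/4})^n\le4Ge^{-n/12}.
\]
What remains is $\int\psi(g+z)\,d(\nu M)(z)$. Replacing $\nu M$ by the measure $\mu$ of Lemma~\ref{lem:cancel} changes it by at most $2G4^{-n}$, again by \eqref{eq:odd}. No clipping occurs on the support of $\mu$, so by symmetry the new integral equals $\mu(V^\star)g$. The measure $R-P$ has mass zero, so $\nu M$ has mass one and $|\mu(V^\star)-1|\le4^{-n}$. Adding the three errors proves (ii).
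\end{proof}

\section{Banach Online Convex Optimization with Symmetric Noise}\label{sec:oco}

Theorem~\ref{thm:denoise} needs the noise in $Z$ to be independent of the current subgradient. An observation that has influenced an iterate no longer has this property, because the adversary reacts to iterates. We therefore set aside a random half of the observations, unread, in a reservoir, and use each of them in one block of rounds only. The iterate is frozen during a block, so all its rounds can share the same $Z$.

Algorithm~\ref{alg:main} gives the details. As in \citet{CO18} and \citet{JO19}, the iterate is a magnitude $x_k$ times a direction $y_k$. The magnitude is the bet of BANCO, restricted to positive betting fractions. We subtract an allowance $b$ for the bias, in the manner of \citet{ZC22}.

Let $c_\star=5\cdot10^{-5}$. For $m=4,8,16,\dots$, \emph{epoch $m$} consists of rounds $m+1,\dots,2m$. Let $\hat\sigma$ be the smallest number exceeded by at most $0.015m$ of the norms $\dn{\hat g_1},\dots,\dn{\hat g_m}$. The epoch uses the parameters
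\begin{equation}\label{eq:par}
\begin{gathered}
n=\lceil6\ln m\rceil,\qquad r=2\hat\sigma+4G,\qquad L=(n+1)r,\qquad N=\lceil n\sqrt m\rceil,\\
b=\frac{24nL}{\sqrt m},\qquad H=25nL^2,\qquad\bar\beta=\frac{c_\star}{4L},\qquad\varepsilon=\frac\tau m .
\end{gathered}
\end{equation}
Note that $L\ge4nG$. Given the scalar feedback $s_1,\dots,s_{k-1}$ from earlier blocks of the epoch, the bet is
\begin{equation}\label{eq:bet}
x_k=\frac\varepsilon{\bar\beta}\int_0^{\bar\beta}\beta\,W_{k-1}(\beta)\,d\beta,\qquad W_k(\beta)=\exp\Big(\beta\sum_{l\le k}(s_l-b)-\beta^2kH\Big).
\end{equation}

\begin{algorithm}[t]
\caption{Denoised BANCO}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Require:} $G$, $\tau$, and the noise-free strategies in \eqref{eq:free}
\STATE Play $0$ in every round that does not belong to a block below.
\FOR{each epoch $m=4,8,16,\dots$}
\STATE Set the parameters \eqref{eq:par}, and take the strategy $Y_1,\dots,Y_m$ for horizon $m$.
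\STATE Start a new reservoir with the first $\min(N,m)$ observations of the epoch.
\STATE Cut the rest of the epoch into as many blocks of $4n$ rounds as fit. Call their number $K$.
\FOR{$k=1$ \TO $K$}
\STATE Compute $x_k$ by \eqref{eq:bet} and $y_k=Y_{(k-1)(2n+1)+1}\big(\frac1{8L}\sum_{l<k}\tilde g_l\big)$.
\STATE Play $x_ky_k$ in all rounds of block $k$.
\STATE Remove $2n$ reservoir entries $X_1,\dots,X_{2n}$, uniformly without replacement.
\STATE Set $Z_i=X_{2i-1}-X_{2i}$ for $i=1,\dots,n$.
\STATE Group the observations of the block into $2n$ consecutive pairs.
\STATE From pair $i$, select one observation $\hat g^{(i)}$ by a fair coin. Put the other in the reservoir.
\STATE Set $\tilde g_k=2\sum_{i=1}^{2n}\mathsf D(\hat g^{(i)};Z)$, with independent calls, and $s_k=\ip{\tilde g_k}{y_k}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every finite-dimensional normed space $V$, every symmetric $\nu$ satisfying \eqref{eq:sigma}, every $T\ge3$ and every $u\in V$, Algorithm~\ref{alg:main} guarantees
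\[
\E\Regret_T(u)\le\tau+C\|u\|(G+\sigma)\sqrt T\,\ln T\,\big(\kappa_T+\sqrt\Lambda\big),\qquad\Lambda=\ln\Big(T+\frac{T(G+\sigma)\|u\|}\tau\Big).
\]
\end{theorem}

The algorithm performs $O(\ln T)$ vector operations per round on average. Once per block it also calls the noise-free strategy and evaluates one scalar Gaussian integral.

The proof uses three lemmas. The first is a routine quantile estimate, proved in Appendix~\ref{app:lemmas}. Call an epoch \emph{good} if $r$ is valid and $r\le2\sigma+6G$. This event is determined before the epoch starts.

\begin{lemma}\label{lem:scale}
Epoch $m$ is good with probability at least $1-2e^{-c_\star m}$.
\end{lemma}

The second lemma says that the block estimates have light tails and small bias. Let $\bar g_k$ be the sum of $g_t$ over block $k$, so that $\dn{\bar g_k}\le L$. Let $\cG_k$ be the $\sigma$-algebra generated by the adversary's randomness, the first $m$ rounds, and the coins and noise vectors used to compute $\tilde g_1,\dots,\tilde g_{k-1}$. It determines all iterates and true subgradients up to the end of block $k$.

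\begin{lemma}\label{lem:block}
In a good epoch, $\tilde g_k=d_{k,0}+d_{k,1}+\dots+d_{k,2n}$, where
\begin{enumerate}
\item[(i)] $d_{k,0}$ is determined by $(\cG_k,Z)$, $\dn{d_{k,0}}\le4L$, and $\dn{\E[d_{k,0}\mid\cG_k]-\bar g_k}\le b$;
\item[(ii)] given $(\cG_k,Z)$, the vectors $d_{k,1},\dots,d_{k,2n}$ are independent, and each is a random vector of norm at most $4L$ minus its mean.
\end{enumerate}
\end{lemma}

\begin{proof}
The noise vectors in the reservoir and in block $k$ have not yet affected any choice of either player. Given $\cG_k$, they are therefore i.i.d.\ from $\nu$. Hence, given $(\cG_k,Z)$, the terms $2\mathsf D(\hat g^{(i)};Z)$ are independent. Their means add up to $d_{k,0}:=\sum_tf_Z(g_t)$, where $t$ runs over the block. Theorem~\ref{thm:denoise}(i) gives (ii) and $\dn{d_{k,0}}\le16nG\le4L$.

To bound the bias, compare with an ideal experiment. There the $2n$ reservoir indices are drawn with replacement, and each selected true subgradient receives fresh noise. The $Z_i$ are then i.i.d.\ from $Q\nu^2$, where $Q$ is the law of the difference of two independent uniform draws from the true subgradients in the reservoir. The two experiments can be coupled to agree unless an index repeats, which has probability at most $2n^2/N$. By both parts of Theorem~\ref{thm:denoise},
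\[
\dn{\E[f_Z(g_t)\mid\cG_k]-g_t}\le7Ge^{-n/12}+8G\cdot\frac{2n^2}N\le\frac{23nG}{\sqrt m}\le\frac{6L}{\sqrt m}.
\]
Summing over the $4n$ rounds gives $b$.
\end{proof}

The third lemma is the analysis of BANCO in the form we need. Its proof is also in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:bet}
Let $(\cG_k)$ be a filtration such that $\gamma_k$ and $s_1,\dots,s_{k-1}$ are $\cG_k$-measurable. Suppose that the $s_k$ are bounded, $|\gamma_k|\le L$, $\bar\beta\le1/(2L)$, and
\begin{equation}\label{eq:mgf}
\E[e^{\beta s_k}\mid\cG_k]\le\exp\big(\beta(\gamma_k+b)+\beta^2(H-L^2)\big)\qquad\text{for all }\beta\ge0 .
\end{equation}
Then the bets \eqref{eq:bet} satisfy $\E\sum_{k\le K}\gamma_kx_k\ge-\varepsilon$. Moreover, for all $U>0$ and $\beta_0\in(0,\bar\beta]$,
\[
\E\sum_{k\le K}(Us_k-\gamma_kx_k)\le\varepsilon+U\Big(Kb+\beta_0KH+\frac2{\beta_0}\ln\frac{2\bar\beta U}{\varepsilon\beta_0^2}\Big).
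\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Extend the game with zero losses to the end of the current epoch. This leaves the regret unchanged, so we may consider complete epochs with $m<T$. By convexity it suffices to bound $\E\sum_t\ip{g_t}{u-w_t}$. Write $U=\|u\|$. In each epoch $K\le m/(4n)$, so $Kb\le6L\sqrt m$ and $KH\le7mL^2$.

\emph{Good epochs.} Condition on the first $m$ rounds and suppose that the epoch is good. Then $L\le C(G+\sigma)\ln T$. At most $N+4n$ rounds lie outside the blocks, and together they cost at most $CUL\sqrt m$.

List the vectors $d_{k,i}/(8L)$ in lexicographic order. There are at most $m$ of them, and they lie in the dual unit ball. The learner cannot compute them individually, but it knows their running sum at the start of each block. Thus $y_k$ is the point that the noise-free strategy plays against $d_{k,0}$. Let $y_{k,i}$ be the point that it plays against $d_{k,i}$. By \eqref{eq:free},
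\begin{equation}\label{eq:dir}
\Big\|\sum_k\tilde g_k\Big\|_\star\le8L\kappa_T\sqrt m+\sum_k\ip{d_{k,0}}{y_k}+\sum_k\sum_{i\ge1}\ip{d_{k,i}}{y_{k,i}} .
\end{equation}
By Lemma~\ref{lem:block}, the last sum has mean zero and $\E\ip{d_{k,0}}{y_k}=\E s_k$. Therefore
\begin{equation}\label{eq:comp}
\E\sum_k\ip{\bar g_k}u\le U\Big(\E\Big\|\sum_k\tilde g_k\Big\|_\star+Kb\Big)\le U\,\E\sum_ks_k+UL\sqrt m\,(8\kappa_T+6).
\end{equation}

Put $\gamma_k=\ip{\bar g_k}{y_k}$, so that $\sum_t\ip{g_t}{w_t}=\sum_k\gamma_kx_k$ over the epoch. Apply Hoeffding's lemma to the $2n+1$ terms in Lemma~\ref{lem:block}, first given $(\cG_k,Z)$ and then given $\cG_k$. This yields \eqref{eq:mgf}, because $8(2n+1)L^2\le H-L^2$.

If $U>0$ and $\Lambda\le m$, use Lemma~\ref{lem:bet} with $\beta_0=\bar\beta\sqrt{\Lambda/m}$. The logarithm there is at most $\ln(8ULm^2/(c_\star\tau))\le C\Lambda$. Together with \eqref{eq:comp}, this bounds the expected regret of the epoch by
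\begin{equation}\label{eq:epoch}
\varepsilon+CUL\sqrt m\,\big(\kappa_T+\sqrt\Lambda\big).
\end{equation}
If $U=0$ or $\Lambda>m$, the same bound follows from $\E\sum_k\gamma_kx_k\ge-\varepsilon$ and $\sum_t\ip{g_t}u\le UGm$.

\emph{Other epochs.} Whatever $r$ is, we have $|s_k|\le8nL$ and hence $\sum_k|s_k|\le2mL$. So $x_k\le\varepsilon\bar\beta e^{c_\star m/2}$. Since $mG\bar\beta\le c_\star m/4\le\frac12e^{c_\star m/2}$, the regret of the epoch is at most $\frac12\varepsilon e^{c_\star m}+UGm$. By Lemma~\ref{lem:scale}, this case contributes at most $\varepsilon+CUG$ in expectation.

It remains to sum over $m=4,8,\dots$ with $m<T$. The terms $2\varepsilon$ add up to at most $\tau$, the factors $\sqrt m$ add up to $O(\sqrt T)$, and the first four rounds cost at most $4UG$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Theorem~\ref{thm:main} exceeds the light-tailed rate by a factor $\ln T$. Almost all of this factor is necessary, even in one dimension and with full knowledge of the noise.

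\begin{theorem}\label{thm:lb}
Let $V=\R$ and $G=\sigma=1$. For every sufficiently large $T$ there is a symmetric law $\nu$ satisfying \eqref{eq:sigma} such that the following hold for every learner, even one that knows $\nu$ and $T$.
\begin{enumerate}
\item[(i)] Some fixed loss sequence and some $u\in\{0,1\}$ give $\E\Regret_T(u)\ge c\sqrt T\,\frac{\ln T}{\ln\ln T}$.
\item[(ii)] Suppose that $\E\Regret_T(0)\le\tau$ on all loss sequences. Then for every $U\in[\tau,\tau e^{\sqrt T}]$, some fixed loss sequence gives
\[
\E\Regret_T(U)\ge c\,U\,\frac{\ln T}{\ln\ln T}\sqrt{T\ln(TU/\tau)} .
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lb}, uses noise that erases all high frequencies. Chebyshev polynomials then give two laws for $g_t$ with different means and almost the same low frequencies. Building two mixtures from extremal polynomials is a standard method in functional estimation \citep{CL11}. The logarithm in $U$ is the familiar price of adaptivity \citep{MO14,CH24}, and the new part is the factor $\ln T/\ln\ln T$.

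For a known law in a Euclidean space, this factor is exact. The proof is in Appendix~\ref{app:known}.

\begin{theorem}\label{thm:known}
Let $V$ be Euclidean, and let $\nu$ be any law satisfying \eqref{eq:sigma}, symmetric or not. A learner that knows $\nu$ and $T\ge16$ can guarantee, for all $u$,
\[
\E\Regret_T(u)\le\tau+C\|u\|(G+\sigma)\frac{\ln T}{\ln\ln T}\sqrt{T\Lambda}.
\]
\end{theorem}

We next consider the two assumptions on the noise. For an unknown law, symmetry cannot be weakened to a zero mean, by a classical example \citep{NY83}. Let the domain be $[-1,1]$ and the loss be linear. For an unknown sign $\epsilon$, let each observation equal $\epsilon T^{1/p}$ with probability $1/(2T)$, and $0$ otherwise. The noise is i.i.d.\ with a bounded $p$-th moment. With probability at least $1/2$ the learner sees only zeros, so its regret is $\Omega(T^{1/p})$.

The assumption of a fixed law cannot be dropped either. Symmetry alone does improve on $T^{1/p}$, but only to a different power of $T$. The proof is in Appendix~\ref{app:lb}.

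\begin{theorem}\label{thm:vary}
Let $V$ be Euclidean, $G=1$ and $0<p\le2$. Suppose that the adversary also chooses the law of each $\xi_t$, subject to symmetry and $\E\dn{\xi_t}^p\le1$. Then the minimax expected regret against comparators in the unit ball is $\Theta(T^{2/(2+p)})$. The lower bound holds with losses and noise laws fixed in advance.
\end{theorem}

\section{Applications}\label{sec:apps}

\subsection{Parameter-Free SGD over an Unknown Channel}

Suppose we minimize $h(w)=\E\,\ell(w,X)$, where $\ell(\cdot,X)$ is convex and $G$-Lipschitz. Each sample supplies one subgradient, which reaches us with additive symmetric noise. This describes local privacy with an undisclosed additive mechanism. It also describes learning over a wireless link with stable interference \citep{YCQP21}. Applying Theorem~\ref{thm:main} to $\ell_t=\ell(\cdot,X_t)$ with i.i.d.\ $X_t$, and then Jensen's inequality, gives the following.

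\begin{corollary}
The average $\bar w$ of the first $T\ge3$ iterates of Algorithm~\ref{alg:main} satisfies, for every $u$,
\[
\E\,h(\bar w)-h(u)\le\frac\tau T+C\|u\|(G+\sigma)\big(\kappa_T+\sqrt\Lambda\big)\frac{\ln T}{\sqrt T}.
\]
\end{corollary}

In Euclidean spaces, accuracy $\alpha$ thus takes $\tilde O(\alpha^{-2})$ samples. The total gradient error here includes the sampling error and is generally \emph{not} symmetric, so results for symmetric oracles do not apply. For heavy symmetric noise with a lighter asymmetric part, \citet[Corollary 5.4]{PGKG24} obtain $\tilde O(\alpha^{-3})$. They assume a smooth objective and conditions on the noise density, but they allow the noise law to depend on the query point.

\subsection{Concentration and High-Probability Regret without Moments}

Regret inequalities yield tail bounds for vector martingales \citep{RS17,JO19}. Combined with the denoiser, this lets us track the sum of an adversarial signal even when the observations obey no law of large numbers.

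Fix $\delta\in(0,1/2]$. Modify Algorithm~\ref{alg:main} by setting $x_k=1$, and by forming no blocks in the epochs with $m<m_0:=c_\star^{-1}\ln(8/\delta)$. Let $\tilde S_t$ be the sum of all block estimates completed by round $t$.

\begin{corollary}
With probability at least $1-\delta$, for all $t\ge3$, both $\sup_{\|u\|\le1}\Regret_t(u)$ and $\dn{\tilde S_t-\sum_{s\le t}g_s}$ are at most
\[
C(G+\sigma)\sqrt t\,\ln t\,\Big(\kappa_t+\sqrt{\ln\tfrac{\ln t}\delta}\Big).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:scale}, all epochs with $m\ge m_0$ are good, except with probability $\delta/2$. Fix a good epoch, and let sums run over any initial segment of its blocks.

The vectors $d_{k,0}-\E[d_{k,0}\mid\cG_k]$ and $d_{k,i}$, $i\ge1$, are martingale differences of norm at most $8L$. Applying \eqref{eq:free} to them bounds $\dn{\sum_k(\tilde g_k-\bar g_k)}$ by $8L\kappa_t\sqrt m+Kb$ plus a scalar martingale. Next, for $\|u\|\le1$,
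\[
\sum_k\ip{\bar g_k}{u-y_k}\le\Big\|\sum_k(\bar g_k-\tilde g_k)\Big\|_\star+\Big(\Big\|\sum_k\tilde g_k\Big\|_\star-\sum_k\ip{d_{k,0}}{y_k}\Big)+\sum_k\ip{d_{k,0}-\bar g_k}{y_k}.
\]
By \eqref{eq:dir}, the middle term is at most $8L\kappa_t\sqrt m$ plus a second martingale. The last term is at most $Kb$ plus a third.

Each martingale has at most $m$ increments, of size at most $8L$. Apply the maximal Azuma inequality to each with failure probability $\delta/(6\log_2^2m)$, and sum over the epochs. The skipped epochs add $O(G\min(t,m_0))=O(G\sqrt{tm_0})$. The other rounds outside completed blocks add $O(G\sqrt t\ln t)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

A fixed symmetric channel multiplies the regret of parameter-free OCO by at most a logarithm, once its scale is measured by a quantile. This holds in every norm, however heavy the tails are, and the learner need not know the channel. Polynomial losses arise only when an unknown law is asymmetric or when the law changes over time.

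Several questions remain. For an unknown law our bounds differ by a factor $\ln\ln T$, and we have not tried to optimize the constants. The hard law in Theorem~\ref{thm:lb} depends on $T$, so a particular law such as the Cauchy may allow a smaller factor. Our reservoir relies on the adversary seeing only the iterates, and it would be useful to handle one that also sees past noise. Finally, we have proved high-probability bounds only on the unit ball.

\appendix
\section*{Appendices}

\section{Proofs of Lemmas~\ref{lem:scale} and~\ref{lem:bet}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $q$ be the smallest number with $\PP(\dn\xi>q)\le0.02$. Then $\PP(\dn\xi\ge q)\ge0.02$. Consider two events: at most $0.015m$ of $\dn{\xi_1},\dots,\dn{\xi_m}$ exceed $\sigma$, and more than $0.015m$ of them are at least $q$. By Hoeffding's inequality, each fails with probability at most $e^{-2(0.005)^2m}=e^{-c_\star m}$. When both hold, $q-G\le\hat\sigma\le\sigma+G$. Hence $r/2-G\ge q$ and $r\le2\sigma+6G$.
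\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$. So for $0\le\beta\le\bar\beta$, condition \eqref{eq:mgf} gives
\[
\E[W_k(\beta)\mid\cG_k]\le W_{k-1}(\beta)\,e^{\beta\gamma_k-\beta^2\gamma_k^2}\le W_{k-1}(\beta)(1+\beta\gamma_k).
\]
Integrating over $\beta$ and summing over $k$, we obtain
\[
\varepsilon+\E\sum_k\gamma_kx_k\ge\E\,\mathcal W,\qquad\mathcal W=\frac\varepsilon{\bar\beta}\int_0^{\bar\beta}W_K(\beta)\,d\beta\ge0 .
\]
This is the first claim. Let $S=\sum_k(s_k-b)$. Restricting the integral to $[0,\beta_0]$ and using Jensen's inequality gives $\mathcal W\ge e^z$, where
\[
z=\ln(\varepsilon\beta_0/\bar\beta)+\beta_0S/2-\beta_0^2KH/3 .
\]
For every $A>0$ we have $e^z\ge A(z-\ln A)$. Taking $A=2U/\beta_0$ gives the second claim.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lb} and~\ref{thm:vary}}\label{app:lb}

\paragraph{Reduction to testing.}
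Let $\PP_+$ and $\PP_-$ be laws of a pair $(\gamma,\xi)\in[-1,1]\times\R$. Assume that $\E_\pm\gamma=\pm\Delta$, that $\xi$ has the same law under both, and that the Kullback--Leibler divergence of the law of $\gamma+\xi$ under $\PP_+$ from its law under $\PP_-$ is at most $\eta$.

Fix $U>0$, and let $[w]$ be the projection of $w$ onto $[0,U]$. Draw the pairs $(\gamma_t,\xi_t)$ i.i.d.\ and use the losses
\[
\ell_t(w)=-\gamma_t[w]+\big|w-[w]\big| .
\]
Their slopes are $-1,-\gamma_t,1$, so they are convex and $1$-Lipschitz. The feedback is $\gamma_t+\xi_t$ when $w_t\in[0,U]$. Otherwise it is $1+\xi_t$ or $-1+\xi_t$, with the same law under both hypotheses. Let $X=\sum_t[w_t]/(UT)\in[0,1]$. By the chain rule, the divergence between the two laws of $X$ is at most $T\eta$. Since $w_t$ is independent of $\gamma_t$,
\begin{equation}\label{eq:test}
\E_-\Regret_T(0)\ge\Delta UT\,\E_-X,\qquad\E_+\Regret_T(U)\ge\Delta UT\,(1-\E_+X).
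\end{equation}
If $T\eta\le1/2$, then Pinsker's inequality gives $\E_+X-\E_-X\le1/2$. With $U=1$ we get
\begin{equation}\label{eq:pinsker}
\max\{\E_-\Regret_T(0),\ \E_+\Regret_T(1)\}\ge\Delta T/4 .
\end{equation}
A lower bound on average over $\gamma_1,\dots,\gamma_T$ also holds for some fixed sequence.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $n$ be the largest odd integer with $n^{2n+1}\le T^{1/4}$. Then $n\ge c\ln T/\ln\ln T$. Put $\Omega=300$, and assume that $T$ is large enough that $n\ge\Omega$.

\emph{The noise.} Let $\nu$ have characteristic function
\[
\hat\nu(\omega)=(1-|\omega|/\Omega)_+\,\big(0.995+0.005\,e^{-n|\omega|}\big).
\]
It is the law of a sum of two independent symmetric variables. The first has density $(1-\cos\Omega x)/(\pi\Omega x^2)$, so it leaves $[-1,1]$ with probability at most $4/(\pi\Omega)<0.005$. The second is Cauchy with scale $n$ with probability $0.005$, and is zero otherwise. Thus \eqref{eq:sigma} holds with $\sigma=1$. Because of the Cauchy part, the convolution of $\nu$ with any probability measure on $[-1,1]$ has density at least
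\begin{equation}\label{eq:floor}
cn/(n^2+x^2).
\end{equation}

\emph{The signals.} For odd $n$, the Chebyshev polynomial is $\mathsf T_n(x)=\pm\sin(n\arcsin x)$. Define $q(x)=\mathsf T_n(x)^2/(n^2x)$. This is an odd polynomial of degree $2n-1$ with $q'(0)=1$. For $|x|\le1/2$ we have $|\mathsf T_n(x)|\le\min(1,2n|x|)$ and $|\mathsf T_n'(x)|\le2n$. Hence
\begin{equation}\label{eq:q}
n|q(x)|+|q'(x)|\le\frac C{1+n|x|}\qquad\text{for }|x|\le1/2 .
\end{equation}
The function
\[
\hat\mu(\omega)=2i\Omega\,q\Big(\frac n\Omega\sin\frac\omega{2n}\Big)
\]
is $i$ times a real sine polynomial in $\omega/(2n)$ of degree less than $2n$. It therefore equals $\int e^{i\omega\gamma}d\mu(\gamma)$ for a real, odd signed measure $\mu$ on $[-1,1]$. Since $\hat\mu'(0)=i$, we have $\int\gamma\,d\mu=1$. The absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^n$, so
\[
\tv\mu\le2\Omega\,9^n(n/\Omega)^{2n}\le n^{2n}.
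\]
For $0<\Delta\le n^{-2n}$, it follows that $\pi_\pm=|\mu|/\tv\mu\pm\Delta\mu$ are probability measures with means $\pm\Delta$. Under $\PP_\pm$, let $\gamma\sim\pi_\pm$ and $\xi\sim\nu$ be independent.

\emph{The divergence.} Let $f$ be the density of the convolution $\mu\nu$. Its Fourier transform $\hat f=\hat\mu\hat\nu$ is Lipschitz and vanishes outside $[-\Omega,\Omega]$. On that interval, the argument of $q$ has absolute value between $|\omega|/(4\Omega)$ and $1/2$. Also $|\hat\nu|\le1$, and $|\hat\nu'|\le n$ almost everywhere. So \eqref{eq:q} gives $n|\hat f|+|\hat f'|\le C/(1+n|\omega|)$. By Plancherel's theorem,
\[
\int(n^2+x^2)f(x)^2\,dx=\frac1{2\pi}\int\big(n^2|\hat f|^2+|\hat f'|^2\big)\,d\omega\le\frac Cn .
\]
The two densities of $\gamma+\xi$ differ by $2\Delta f$. Bounding the divergence by the $\chi^2$-divergence and using \eqref{eq:floor}, we may take $\eta=C\Delta^2/n^2$.

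\emph{Conclusion.} For $1\le\lambda\le2\sqrt T$, set $\Delta=c_1n\sqrt{\lambda/T}$. Here $c_1\le1/2$ is an absolute constant small enough that $T\eta\le\lambda/4$. The choice of $n$ ensures that $\Delta\le n^{-2n}$. Taking $\lambda=1$ in \eqref{eq:pinsker} proves (i).

For (ii), take $\lambda=\ln(U\sqrt T/\tau)$, which lies between $\frac12\ln(TU/\tau)$ and $2\sqrt T$. By \eqref{eq:test}, for large $T$,
\[
\E_-X\le\frac\tau{\Delta UT}=\frac{e^{-\lambda}}{c_1n\sqrt\lambda}\le e^{-\lambda}.
\]
So $\E_-e^{\lambda X}\le1+e^\lambda\E_-X\le2$. The variational formula for the divergence gives
\[
\lambda\,\E_+X\le T\eta+\ln\E_-e^{\lambda X}\le\lambda/4+\ln2\le\lambda/2 .
\]
Now \eqref{eq:test} gives $\E_+\Regret_T(U)\ge\Delta UT/2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vary}]
Let $\rho=(4T)^{1/(2+p)}$ and $\alpha=\rho^{-p}$.

\emph{Lower bound.} We use one coordinate. Under $\PP_+$, with probability $1/(2-\alpha)$ let $\gamma=1$ and $\xi\sim(1-\alpha)\delta_0+\alpha\,\mathcal N(0,\rho^2)$. Otherwise let $\gamma=-1$ and $\xi=0$. Let $\PP_-$ be the mirror image. Given $\gamma$, the noise is symmetric and $\E|\xi|^p\le\alpha\rho^p=1$. Here $\Delta=\alpha/(2-\alpha)$, and the law of $\gamma+\xi$ under $\PP_\pm$ is
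\[
\frac{1-\alpha}{2-\alpha}(\delta_1+\delta_{-1})+\Delta\,\mathcal N(\pm1,\rho^2).
\]
Thus $\eta=2\Delta/\rho^2\le1/(2T)$. By \eqref{eq:pinsker}, the regret is at least $\alpha T/8\ge T^{2/(2+p)}/16$. Fixing $\gamma_1,\dots,\gamma_T$ fixes both the losses and the noise laws.

\emph{Upper bound.} Let $\psi$ clip at level $2\rho$. It is $1$-Lipschitz in a Euclidean space. By symmetry, the bias of $\psi(g+\xi)$ equals $\E[\psi(g+\xi)-\psi(\xi)-g]$. The integrand vanishes when $\|\xi\|\le\rho$ and always has norm at most $2$. So the bias is at most $2\rho^{-p}$. The second moment is at most $2+2\,\E\min(\|\xi\|,2\rho)^2\le10\rho^{2-p}$. Projected gradient descent on the clipped observations therefore has expected regret
\[
O\Big(\sqrt{T\rho^{2-p}}+T\rho^{-p}\Big)=O\big(T^{2/(2+p)}\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

We replace clipping by a map that has only low frequencies, and then invert the noise exactly.

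Let $n$ be the smallest positive integer with $(8n)^{2n}\ge T$, so that $n\le C\ln T/\ln\ln T$. Put $\rho=8n(G+\sigma)$. Write $\arcsin x=\sum_{j\ge0}\alpha_jx^{2j+1}$, where $\alpha_j\ge0$ and $\sum_j\alpha_j=\pi/2$. Define
\[
f(s)=\rho\sum_{j<n}\alpha_j\sin^{2j+1}(s/\rho),\qquad\varphi(x)=\frac{f(\|x\|)}{\|x\|}\,x,\qquad\varphi(0)=0 .
\]
Then $\|\varphi\|_\infty\le2\rho$. For $\|g\|\le G$, bounding the omitted terms of the series gives
\[
\|\varphi(g)-g\|\le2\rho\,(8n)^{-2n}\le2\rho/T .
\]

The function $f(s)/s$ is even and entire, of exponential type at most $\omega:=2n/\rho=1/(4(G+\sigma))$. Hence, on every line, $t\mapsto\varphi(x+tz)$ extends to an entire function of exponential type at most $\omega\|z\|$. Linear combinations of translates of $\varphi$ have the same property. Bernstein's inequality \citep[Chapter 11]{Boas54} states that an entire function $h$ of exponential type at most $\omega$ that is bounded on $\R$ satisfies $\sup_\R|h'|\le\omega\sup_\R|h|$. Applying it to scalar projections, we see that every such combination $F$ satisfies
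\[
\|F-F(\cdot+z)\|_\infty\le\min(2,\omega\|z\|)\,\|F\|_\infty .
\]

Let $\mathsf NF(x)=\E F(x+\xi)$. Iterate the last inequality with $k$ independent copies of $\xi$ and take expectations. Since $\E\min(2,\omega\|\xi\|)\le0.25+0.02$, we get $\|(I-\mathsf N)^k\varphi\|_\infty\le2\rho\cdot0.27^k$. So the series
\[
\phi=\sum_{k\ge0}(I-\mathsf N)^k\varphi
\]
converges uniformly, with $\|\phi\|_\infty\le L:=3\rho$ and $\mathsf N\phi=\varphi$. This is iterated bias correction in the sense of \citet{HM88}.

The estimate $\tilde g_t=\phi(\hat g_t)$ thus has norm at most $L$ and bias at most $b:=L/T$. Use a single epoch whose blocks are the $T$ individual rounds. Take $y_t=Y_t(\sum_{s<t}\tilde g_s/L)$, $s_t=\ip{\tilde g_t}{y_t}$, and the bets \eqref{eq:bet} with $H=2L^2$, $\bar\beta=1/(2L)$ and $\varepsilon=\tau$. Hoeffding's lemma gives \eqref{eq:mgf} with $\gamma_t=\ip{g_t}{y_t}$. Since $\kappa_T\le1$, inequality \eqref{eq:free} gives
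\[
\E\sum_t\ip{g_t}u\le\|u\|\Big(\E\sum_ts_t+L\sqrt T+L\Big).
\]
If $u\ne0$ and $\Lambda\le T$, Lemma~\ref{lem:bet} with $\beta_0=\bar\beta\sqrt{\Lambda/T}$ bounds the expected regret by $\tau+C\|u\|L\sqrt{T\Lambda}$. Otherwise, the same bound follows from the first claim of that lemma and $\sum_t\ip{g_t}u\le\|u\|GT$. \qed

\end{document}
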